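# Hermes Revisited: A Contraction Proof and a Correction of Its Convergence Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hermes is a federated learning framework in which each device trains a pruned subnetwork. Its main theorem bounds each device's loss after pruning has stopped, and asserts exponential convergence to a neighborhood of the optimum when a rate constant $R_k$ is positive. We give a short proof by contraction and the triangle inequality. We work under the original assumptions, with exact gradients, full participation, optima taken within the subnetwork, and $R_k>0$. The theorem cannot be proved in full, because it is false for subnetworks with at most three weights. We prove it with the printed constants for subnetworks with at least 16 weights and any number of local steps. Four weights suffice when each round has one local step. In the remaining cases, with 4 to 15 weights, we lose a factor $9/4$ in the error term. We also show that one of the original assumptions forces all devices to share a mask.

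## CCS CONCEPTS

• **Computing methodologies** → **Machine learning**.

## KEYWORDS

Federated learning, Pruning, Local gradient descent, Contraction

## 1 INTRODUCTION

In federated learning (FL), devices train on their own data and a server periodically averages their models [2]. Hermes, due to Li et al. [1], lets each device prune its model and communicate only the remaining subnetwork. Its analysis has a pruning phase, in which masks shrink, and a sparse phase, in which they are fixed. The main result [1, Theorem 2] concerns the sparse phase. It claims an exponential rate and a limiting error that does not depend on the number $U$ of local steps per round.

**Status Quo and Limitations.** The only proof we know is the original one. It spans Eqs. (13)–(75) of [1], expands a squared distance into many masked inner products, and obtains the sparse phase from the pruning-phase calculation. It also has two gaps, described in §2.2.

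**Challenges and Our Solutions.** The first challenge is to handle masks and aggregation without this expansion. We compare the server's average with the model that device $k$ has just computed. That model comes from exact gradient descent on device $k$'s own loss, so its error contracts. The average lies close to it because the devices' gradients are close.

The second challenge is that this comparison degrades as $U$ grows. For long rounds we compare the devices only during an initial part of the round. One triangle inequality then locates the limit of the iteration, independently of $U$.

**Summary of Contributions.** Let $s$ be the number of retained weights. We use the assumptions of [1] with the conventions of §3.1, and the first three results assume $R_k>0$.

- The main theorem holds as printed if $s\ge16$, or if $s\ge4$ and $U=1$. Our proof needs neither the pruning-phase theorem nor the assumption on pruning rates.
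- It is false for each $s\le3$ and each $U$.
- For $4\le s\le15$ and $U\ge2$, it holds with its error term multiplied by $9/4$. We do not settle the printed constant in this case.
- The pruning-phase bound has a short proof at steps where the devices hold a common model, which is every step if $U=1$.

## 2 BACKGROUND AND MOTIVATION

### 2.1 Background on Hermes

There are $N$ devices with losses $F_i$ and aggregation weights $p_i\ge0$, where $\sum_ip_i=1$. At step $t$, device $i$ holds a nonzero binary mask $M_i^t$ and a model $W_i^t$ that vanishes outside the mask. Masks can only shrink. A local step is

$$W_i^{t+1}=M_i^{t+1}\odot\big(W_i^t-\eta\nabla F_i(W_i^t)\big).\tag{1}$$

After every $U$ steps, the server averages each weight over the devices that retain it and returns the result. Masks are fixed from round $T_s$ onward.

Equation (1) is the update analyzed in [1, Eqs. (16)–(17)]. The algorithm in [1, Eq. (4)] evaluates the gradient after pruning instead of before, which makes no difference in the sparse phase.

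### 2.2 Gaps in the Published Proof

First, [1, Eq. (49)] applies strong convexity at the averaged model to a gradient evaluated at a local model. These points generally differ when $U>1$, so the drift between them is not accounted for.

Second, between [1, Eq. (71)] and [1, Eq. (74)], the initial squared distance is replaced by the initial loss gap. This is valid if the strong convexity constant is at least 2, but not in general. It causes the counterexample in §3.3.

## 3 THEORETICAL ANALYSIS

### 3.1 Notations and Terminologies

We use three conventions.

- All devices participate, as in the proof in [1].
- Gradients are exact. Although [1] mentions mini-batches, its analysis has no noise assumption or expectation, and it treats the mini-batch loss as $F_i$.
- $W_k^*$ minimizes $F_k$ over models supported on the current mask, and $F_k^*=F_k(W_k^*)$. This is the unconstrained optimum whenever that optimum lies in the subnetwork. Otherwise no masked model can approach the unconstrained optimum.

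The superscript $t$ counts steps and $T$ counts rounds, so $W_k^T$ is the model that device $k$ receives at the start of round $T$. Norms are Euclidean. As in [1], set

$$\Gamma=\Gamma(k,t)=\sum_ip_i\|M_i^t\odot M_k^t\|,\qquad R_k=\mu Q\Gamma-1,\qquad Z_k=\frac{B}{R_k}\Big(1+\frac{Q}{KL\Gamma}\Big),$$

where the constants come from the assumptions below.

### 3.2 Convergence Analysis

The following are the assumptions of [1]. They hold for all devices $i,j$ and at every step $t$ of the run, which continues indefinitely.

**Assumption 1.** *Each $F_i$ is $L$-smooth.*

**Assumption 2.** *Each $F_i$ is $\mu$-strongly convex, with $\mu>0$.*

**Assumption 3.** $\|M_i^t\odot\nabla F_i(W_i^t)-M_j^t\odot\nabla F_j(W_j^t)\|^2\le B$.

**Assumption 4.** *For every mask $M$ with $M\odot M_i^t\ne0$, the following ratio is defined and satisfies*

$$0<Q\le\left|\frac{\langle M\odot\nabla F_i(W_i^t),W_j^t\rangle}{\|M\odot M_i^t\|^2\,\langle\nabla F_i(W_i^t),W_j^t\rangle}\right|\le K.$$

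**Assumption 5.** $\|(M_i^{t+1}-M_i^t)\odot W_i^t\|^2\le P$ *and* $\|(M_i^{t+1}-M_i^t)\odot\nabla F_i(W_i^t)\|^2\le G$.

Two observations prepare both theorems.

**The masks coincide.** In Assumption 4, let $M$ select a single coordinate retained by device $i$. The numerator is nonzero, so device $j$ retains that coordinate too. Hence all devices share one mask $M^t$, and aggregation is the ordinary average $\sum_ip_iW_i$.

Let $s$ be the number of ones in $M^t$. Taking $M=M^t$ makes the ratio $1/s$, so $Q\le1/s\le K$. Therefore

$$\Gamma=\sqrt s,\qquad Q\Gamma\le\frac1{\sqrt s},\qquad \frac{Q}{KL\Gamma}\le\frac1L.\tag{2}$$

We make no further use of Assumption 4.

**Local steps contract.** Let $V$ be the space of models supported on $M^t$. For $0<\eta\le1/L$, define $\Psi_i(W)=W-\eta M^t\odot\nabla F_i(W)$ on $V$, and let $\rho=1-\eta\mu\in[0,1)$. Then

$$\Psi_i(W_i^*)=W_i^*,\qquad\|\Psi_i(W)-\Psi_i(W')\|\le\rho\|W-W'\|.\tag{3}$$

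Indeed, $\Psi_i$ is the gradient on $V$ of $\phi=\frac12\|\cdot\|^2-\eta F_i$. Assumptions 1 and 2 give

$$0\le\phi(W')-\phi(W)-\langle\nabla\phi(W),W'-W\rangle\le\tfrac\rho2\|W'-W\|^2,$$

and any function satisfying these inequalities has a $\rho$-Lipschitz gradient [3, Theorem 2.1.5].

We now state the results, beginning with the pruning phase. Write $\hat W^t=\sum_ip_iW_i^t$.

**Theorem 1.** *Suppose Assumptions 1–5 hold and $0<\eta\le Q/(KL\Gamma)$. Suppose all devices hold the same model at step $t$, and let $W_k^*$ be the optimum for the mask $M^t$. Then the update (1) satisfies*

$$\|\hat W^{t+1}-W_k^*\|^2\le\Big(\tfrac32-\eta(\mu Q\Gamma-2)\Big)\|\hat W^t-W_k^*\|^2+\eta(B+G)+\eta^2B+3P.$$

*Proof.* See Appendix A. □

**Remark 1.** This is the inequality of [1, Theorem 1]. It applies at the first step of every round. We make no claim about the other steps, where the first gap of §2.2 arises.

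The main result concerns the sparse phase.

**Theorem 2.** *Suppose Assumptions 1–4 hold, the step size is constant with $0<\eta\le Q/(KL\Gamma)$, and $R_k>0$. Suppose also that $s\ge16$ or $U=1$. For $T>T_s$, put $b=(1-\eta R_k)^{U(T-T_s)}$. Then*

$$\|W_k^T-W_k^*\|^2\le b\,\|W_k^{T_s}-W_k^*\|^2+(1-b)\frac{B}{R_k}.\tag{4}$$

*If in addition $s\ge4$, then*

$$F_k(W_k^T)-F_k^*\le\frac L2\,b\,\big[F_k(W_k^{T_s})-F_k^*-Z_k\big]+\frac L2Z_k.\tag{5}$$

*Proof.* See Appendix B. □

**Remark 2.** Inequality (5) is the conclusion of [1, Theorem 2], with the same constants and step sizes. The condition $R_k>0$ is the regime in which it asserts convergence. It is undefined for $R_k=0$, and its right side does not decay for $R_k<0$. We do not treat (5) in those cases, but Lemma 1 in Appendix B gives exponential convergence to a neighborhood of $W_k^*$ for every $s$, $U$ and $R_k$.

### 3.3 A Size Condition Is Necessary

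Fix $s\le3$ and any $U$. Give every device the all-ones mask on $\mathbb R^s$ and the loss $F(W)=0.9\|W\|^2$, so that $\mu=L=1.8$. Start from the all-ones vector with $\eta=1/(100U)$.

Every iterate is a positive multiple of that vector. Hence Assumptions 1–5 hold with $B=P=G=0$ and $Q=K=1/s$. The step size is admissible, $R_k=1.8/\sqrt s-1>0$, and $Z_k=0$.

One round multiplies the loss by $(1-0.018/U)^{2U}\ge0.964$. Inequality (5) would require a factor of at most $0.9b<0.9$, so it fails.

## 4 DISCUSSION

**Unequal Masks.** Assumption 4 excludes the different masks that Hermes is designed to produce. Our basic estimate survives without it. Keep Assumptions 1–3 and $\eta\le1/L$, fix arbitrary masks, and let all $p_i>0$. Let $w(c)$ be the sum of $p_i$ over devices retaining coordinate $c$, so that the server averages that coordinate with weights $p_i/w(c)$. Let $w_k$ be the minimum of $w(c)$ over the coordinates retained by device $k$.

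Let $Y_i$ be the output of device $i$ in a round, and $D_i$ its displacement during that round. Assumption 3 gives $\|D_i-D_k\|\le U\eta\sqrt B$. Shared coordinates start from equal values, so $Y_i-Y_k=D_i-D_k$ on them. Jensen's inequality in each coordinate gives

$$\|W_k^{T+1}-Y_k\|^2\le\frac1{w_k}\sum_ip_i\|D_i-D_k\|^2\le\frac{U^2\eta^2B}{w_k}.$$

Thus the one-round estimate (9) below holds with $B/w_k$ in place of $B$. So does Lemma 1 when $\eta\mu U\le3$.

## 5 RELATED WORK

**Local Gradient Descent.** The closest work is by Malinovsky et al. [4, §2.2]. They show that a round of local steps is a contraction and estimate the error by passing through its fixed point. We use both ideas. Fixed points of local methods are also studied by Pathak and Wainwright [5], Charles and Konečný [6], Mangold et al. [7], and Wang [8]. The bounds in [4, 7, 8] concern the global optimum and depend on the gradients there. Assumption 3 instead controls gradients at different points along the devices' trajectories, and the target is each device's own optimum. Our estimate (10) addresses this setting, and we have not seen it elsewhere.

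Bounding drift by summing over local steps is standard [9]. So is the geometric-series analysis of gradient descent with bounded errors [10].

**FL with Pruned Models.** Zhou et al. [11] analyze FL with heterogeneous subnetworks through a minimum coverage index. The quantity $w_k$ in §4 is a weighted form of that idea.

## 6 CONCLUSION

Under the conventions of §3.1 and with $R_k>0$, the Hermes guarantee holds as printed for subnetworks with at least 16 weights, and fails for those with at most three. Its proof needs only the contraction of local steps and a bound on their drift. The printed constant for 4 to 15 weights with several local steps remains open.

## A PROOF OF THEOREM 1

*Proof.* Let $W$ be the common model, $d=\|W-W_k^*\|$, and $Y=\sum_ip_i\Psi_i(W)$. Assumption 3 gives $\|Y-\Psi_k(W)\|\le\eta\sqrt B$. By (3) and Young's inequality,

$$\|Y-W_k^*\|^2\le(\rho d+\eta\sqrt B)^2\le(1+\eta)\rho^2d^2+(\eta+\eta^2)B\le(1+\eta-\eta\mu)d^2+(\eta+\eta^2)B.$$

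The model $\hat W^{t+1}$ is $Y$ with the newly pruned coordinates set to zero. Let $e$, $h$ and $g$ be the restrictions to those coordinates of $W-W_k^*$, $W$ and $\sum_ip_i\nabla F_i(W)$, respectively. Then $\|e\|\le d$, and Assumption 5 gives $\|h\|^2\le P$ and $\|g\|^2\le G$. Hence

$$\begin{aligned}\|\hat W^{t+1}-W_k^*\|^2-\|Y-W_k^*\|^2&=\|e-h\|^2-\|e-\eta g\|^2\\&\le2\|e\|\|h\|+\|h\|^2+2\eta\|e\|\|g\|\\&\le(\tfrac12+\eta)d^2+3P+\eta G.\end{aligned}$$

Add the two estimates and use $Q\Gamma\le1$ from (2). □

## B PROOF OF THEOREM 2

In the sparse phase, all devices receive the same model $W^T$, and $W^{T+1}=\Phi(W^T)$. Here $\Phi=\sum_ip_i\Psi_i^U$, and powers of $\Psi_i$ denote composition. Put

$$d_T=\|W^T-W_k^*\|,\qquad n=U(T-T_s),\qquad a=\rho^n,\qquad\sigma=\sqrt B/\mu.$$

Let $C=1$ if $U=1$, and $C=4$ otherwise. We first derive the theorem from the following lemma, and then prove the lemma.

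**Lemma 1.** *Suppose Assumptions 1–3 hold, the devices share a fixed mask from round $T_s$ onward, and $0<\eta\le1/L$. Then for $T>T_s$,*

$$d_T\le a\,d_{T_s}+\varepsilon,\qquad\varepsilon=\min\big\{\eta n\sqrt B,\ C(1-a)\sigma\big\}.\tag{6}$$

*Proof of Theorem 2.* By (2) the lemma applies, and $0<R_k\le\mu/\sqrt s-1\le\mu/C-1$. In particular $a\le b$. Convexity of the square turns (6) into

$$d_T^2\le a\,d_{T_s}^2+E,\qquad E=\frac{\varepsilon^2}{1-a}.$$

Multiplying the two bounds on $\varepsilon$ gives $E\le C\eta nB/\mu$. Squaring the second gives $E\le C^2B/\mu^2$. Therefore

$$E\Big(\frac1{\eta n}+R_k\Big)\le B\Big(\frac C\mu+\frac{C^2R_k}{\mu^2}\Big)\le B\Big(\frac{2C}\mu-\frac{C^2}{\mu^2}\Big)\le B.\tag{7}$$

Since $b\le e^{-\eta nR_k}\le1/(1+\eta nR_k)$, we obtain

$$E\le\frac{\eta nB}{1+\eta nR_k}\le(1-b)\frac B{R_k},$$

which proves (4).

If $s\ge4$, then $R_k>0$ forces $\mu>\sqrt s\ge2$. Strong convexity on $V$ then gives $d_{T_s}^2\le F_k(W^{T_s})-F_k^*$. Smoothness on $V$ gives $F_k(W^T)-F_k^*\le\frac L2d_T^2$. Together with (4) and $B/R_k\le Z_k$, these prove (5). □

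**Remark 3.** If $4\le s\le15$ and $U\ge2$, we still have $R_k\le\mu/2-1$. The second expression in (7) is then at most $B(12/\mu-16/\mu^2)\le9B/4$. So (5) holds with $9Z_k/4$ in place of $Z_k$.

*Proof of Lemma 1.* All devices start a round at the same point, and by Assumption 3 their steps differ by at most $\eta\sqrt B$. Thus

$$\|\Psi_i^m(W^T)-\Psi_j^m(W^T)\|\le m\eta\sqrt B\qquad(0\le m\le U).\tag{8}$$

In particular, $W^{T+1}$ is within $U\eta\sqrt B$ of $\Psi_k^U(W^T)$. By (3),

$$d_{T+1}\le\rho^Ud_T+U\eta\sqrt B.\tag{9}$$

Iterating gives the first bound in (6). For the second, put $x=\eta\mu U$, so that the last term of (9) is $x\sigma$.

*Short rounds: $x\le3$.* We have $x\le C(1-\rho^U)$. This is an equality if $U=1$. Otherwise it follows from $\rho^U\le e^{-x}$ and $x\le4(1-e^{-x})$, which holds at $x=0$ and $x=3$, and between them by concavity. So (9) gives $d_{T+1}-C\sigma\le\rho^U(d_T-C\sigma)$, and iterating proves the second bound.

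*Long rounds: $x>3$.* Here $U>1$, so $C=4$. Let $m=\lceil2/(\eta\mu)\rceil$ and $v=\eta\mu m$. Then $2\le v<3$ and $m<U$. Define $r(W)=\max_i\|W-W_i^*\|$. For $W=W^T$ and any $i,j$, (3) and (8) give

$$\begin{aligned}\|\Psi_i^U(W)-W_j^*\|&\le\|\Psi_i^U(W)-W_i^*\|+\|W_i^*-\Psi_i^m(W)\|\\&\quad+\|\Psi_i^m(W)-\Psi_j^m(W)\|+\|\Psi_j^m(W)-W_j^*\|\\&\le3e^{-v}r(W)+v\sigma.\end{aligned}\tag{10}$$

Averaging over $i$ and maximizing over $j$ yields $r(W^{T+1})\le3e^{-v}r(W^T)+v\sigma$.

By (3), $\Phi$ is a $\rho^U$-contraction of $V$, so $W^T$ converges to its fixed point $W^\infty$. Passing to the limit gives

$$r(W^\infty)\le\frac{v\sigma}{1-3e^{-v}}\le3.6\,\sigma.$$

The last step uses $v\le3.6(1-3e^{-v})$, which holds at $v=2$ and $v=3$, and between them by concavity. Finally,

$$d_T\le a\|W^{T_s}-W^\infty\|+r(W^\infty)\le a\,d_{T_s}+3.6(1+a)\sigma\le a\,d_{T_s}+4(1-a)\sigma,$$

because $a\le e^{-x}<e^{-3}<1/19$. □
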